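# SHARP STABILITY BOUNDS FOR FLAGS OF DYNAMICAL OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear operators fitted to spatiotemporal data can be compared through their flags of invariant subspaces, nested by decay time. Such a comparison is meaningful only if fitting errors move the flag little. The existing guarantee bounds the chordal distance between the flags of $A$ and $A+E$ by $8\sqrt L\,\kappa^2\|E\|_F/\delta^2$, where $L$ is the number of levels, $\kappa$ the eigenvector condition number, and $\delta$ the smallest modulus gap. Classical bounds for single subspaces remove one power of $\delta$ but keep $\sqrt L$. We prove a $\sin2\Theta$ inequality for all levels at once. It gives the bound $\kappa^2\|E\|_F/(\delta\cos\theta)\le\sqrt2\,\kappa^2\|E\|_F/\delta$ whenever $\sin2\theta=2\kappa\|E\|_2/\delta<1$, with no dependence on $L$ or on the dimension. For normal operators, this bound is attained at every admissible perturbation size. The order $\kappa^2/\delta$ and the admissible radius are optimal. We also find the optimal leading constant for strongly non-normal operators, remove the diagonalizability assumption, and show that a gap-weighted flag distance remains Lipschitz through decay-time crossings.

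## 1 INTRODUCTION

Dynamic mode decomposition (Schmid, 2010) and its relatives summarize a time series by a matrix $A$. Sorting the eigenvalues by modulus gives a nested sequence of invariant subspaces, computable from an ordered Schur form (Drmač & Mezić, 2026). Anonymous (2026) calls this sequence the *persistence-ordered invariant flag* and compares climate simulations by a chordal distance $d_{\mathcal{FL}}$ between flags. The main guarantee of that work, its Proposition 2, is

$$d_{\mathcal{FL}}(A,A+E)\le 8\kappa^2\Big(\sum_{\ell=1}^L\frac{r_\ell^2}{g_\ell^4}\Big)^{1/2}\|E\|_F\le\frac{8\sqrt L\,\kappa^2}{\delta^2}\|E\|_F. \tag{1}$$

Here $g_\ell$ is the modulus gap below level $\ell$, $r_\ell$ is its midpoint, and $\delta=\min_\ell g_\ell$. The matrix $A$ must be stable and diagonalizable, the two flags must have the same signature, and $\|E\|_F\le\delta/(4\kappa)$. Perturbations that change the signature are left open there.

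The perturbation of a single invariant subspace is well studied. Davis & Kahan (1970) treat Hermitian matrices. Stewart (1973), Demmel (1986), and Karow & Kressner (2014) treat general matrices through the separation of two blocks. Ipsen (2003), Lyu & Wang (2022), and Hrobat & Nakatsukasa (2026) give bounds in terms of eigenvalue gaps and eigenvector conditioning. In eigenvector coordinates, this theory already gives $O(\kappa^2\|E\|_F/\delta)$ at each level. The bound to beat is therefore $O(\sqrt L\,\kappa^2\|E\|_F/\delta)$.

Less is known about all levels together. Konstantinov et al. (1994) and Sun (1995) bound the change of a whole Schur basis through the inverse of a linearized operator, on a neighborhood supplied by a fixed-point argument. If both matrices are Hermitian, the expansion of Hoffman & Wielandt (1953) handles the levels simultaneously, but it needs two orthonormal eigenbases. A perturbed dynamical operator need not have an eigenbasis at all. For this setting we know of no earlier sharp bound on the whole flag.

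In this work, we test the perturbation against one matrix assembled from all levels. The interaction between any two levels turns out to have a favorable sign as long as no principal angle exceeds $\pi/4$. This condition holds up to the perturbation size at which a gap can close.

**Contributions.** (1) We prove a $\sin2\Theta$ inequality for flags and deduce a stability bound free of $L$. It gives the exact worst-case displacement of the flag of a normal operator. (2) We prove a second bound free of $L$, which covers defective operators and has the optimal leading constant for large $\kappa$ and small $\delta$. (3) We show that weighting levels by their gaps gives a Euclidean distance that is stable without any assumption on gaps, signatures, or perturbation size.

We state the results in sec. 2 and prove their optimality in sec. 3. The appendices contain complete proofs of the upper bounds.

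## 2 METHODS

### 2.1 FLAGS AT FIXED CUTS

We work over $\mathbb C$. For a real operator, the flag subspaces below are closed under conjugation, so their projectors are the real ones used by Anonymous (2026). Primes mark quantities derived from $A'=A+E$.

**Definition 1 (Cuts and levels).** *Let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalue moduli of $A\in\mathbb C^{d\times d}$. An index $n<d$ is a* cut *if $\rho_n>\rho_{n+1}$. Given cuts $\boldsymbol n=(n_1<\dots<n_L)$, the level $\mathcal V_\ell$ is the sum of the generalized eigenspaces of the $n_\ell$ eigenvalues of largest modulus. Its orthogonal projector is $\Pi_\ell$, and*

$$g_\ell=\rho_{n_\ell}-\rho_{n_\ell+1},\qquad r_\ell=\tfrac12(\rho_{n_\ell}+\rho_{n_\ell+1}).$$

**Definition 2 (Flag distance at fixed cuts).** *If $\boldsymbol n$ consists of cuts of both $A$ and $A'$, set*

$$d_{\boldsymbol n}(A,A')^2=\sum_{\ell=1}^L d_c(\mathcal V_\ell,\mathcal V'_\ell)^2,\qquad d_c(\mathcal V_\ell,\mathcal V'_\ell)^2=\tfrac12\|\Pi_\ell-\Pi'_\ell\|_F^2. \tag{2}$$

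**Remark 1 (Relation to $d_{\mathcal{FL}}$).** The signature of an operator is the list of its first $L$ cuts. When both signatures equal $\boldsymbol n$, as eq. (1) assumes, $d_{\boldsymbol n}=d_{\mathcal{FL}}$. If a perturbation splits a group of equal moduli, the signature can change, while $d_{\boldsymbol n}$ continues to compare levels of equal dimension.

### 2.2 A STABILITY BOUND FOR ALL LEVELS AT ONCE

Our main result is the following.

**Proposition 1 (Sharp stability of the flag).** *Let $A=S\Lambda S^{-1}$, with $\Lambda$ diagonal, have cuts $\boldsymbol n$. Set $\kappa=\|S\|_2\|S^{-1}\|_2$ and $\delta=\min_\ell g_\ell$. Suppose*

$$\eta:=\frac{\kappa\|E\|_2}{\delta}<\frac12,\qquad\text{and put}\quad\theta=\tfrac12\arcsin(2\eta)<\frac\pi4. \tag{3}$$

*Then, for every $\ell$, exactly $n_\ell$ eigenvalues of $A'=A+E$ have modulus above $r_\ell$, and the others have modulus below $r_\ell$. Moreover,*

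$$\Big(\sum_{\ell=1}^L g_\ell^2\,d_c(\mathcal V_\ell,\mathcal V'_\ell)^2\Big)^{1/2}\le\frac{\kappa^2}{\cos\theta}\min\big\{\|E\|_F,\ \sqrt{n_L}\,\|E\|_2\big\}. \tag{4}$$

*In particular,*

$$d_{\boldsymbol n}(A,A')\le\frac{\kappa^2\|E\|_F}{\delta\cos\theta}\le\frac{\sqrt2\,\kappa^2}{\delta}\|E\|_F .$$

The hypotheses are weaker than those of eq. (1). The conclusion is stronger for every operator, because $r_\ell\ge g_\ell/2$ makes the first bound in eq. (1) at least $4\kappa^2\|E\|_F/\delta$. The radius in eq. (3) is that of Bauer & Fike (1960), and the minimum in eq. (4) is modeled on Yu et al. (2015).

*Proof sketch.* In eigenvector coordinates, a classical one-level estimate keeps every principal angle at most $\theta$. Prop. 2 then controls the levels together. Each of the two changes of coordinates costs a factor $\kappa$. Details are in secs. B and C. □

**Proposition 2 (A $\sin2\Theta$ inequality for flags).** *Let $A$ be normal with cuts $\boldsymbol n$, and let $E$ be arbitrary. Let $\mathcal W_1\subset\dots\subset\mathcal W_L$ be invariant subspaces of $A+E$, with $\dim\mathcal W_\ell=n_\ell$ and orthogonal projectors $Q_\ell$. Let $\Theta_\ell$ be the diagonal matrix of principal angles between $\mathcal V_\ell$ and $\mathcal W_\ell$. If none of these angles exceeds $\pi/4$, then*

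$$\sum_{\ell=1}^L g_\ell^2\,\|\sin2\Theta_\ell\|_F^2\le4\,\|EQ_L\|_F^2. \tag{5}$$

For $L=1$ and Hermitian $A$ and $E$, this is a form of the $\sin2\Theta$ theorem of Davis & Kahan (1970). Equation (5) says that the bound for one level also bounds the sum over all levels, even for complex spectra and non-normal perturbations.

*Proof sketch.* We absorb the phases of the eigenvalues into a rotated copy $\tilde Q_\ell$ of the perturbed flag and test the invariance equations against $\sum_\ell g_\ell(I-\tilde Q_\ell)\Pi_\ell Q_\ell$. After completing a square, the diagonal terms give eq. (5) and the cross terms are nonnegative. Details are in sec. C. □

### 2.3 DEFECTIVE AND STRONGLY NON-NORMAL OPERATORS

An eigenbasis can be replaced by any basis that separates the spectral groups in terms of singular values.

**Proposition 3 (Stability without diagonalizability).** *Let $A=S\operatorname{diag}(B_1,\dots,B_{L+1})S^{-1}$, where*

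$$\sigma_{\min}(B_j)-\|B_{j+1}\|_2\ge\delta>0\qquad(1\le j\le L).$$

*Let $n_\ell$ be the total size of the first $\ell$ blocks, and let $\kappa=\|S\|_2\|S^{-1}\|_2$. If eq. (3) holds, then each $n_\ell$ is a cut of both $A$ and $A'$, and*

$$d_{\boldsymbol n}(A,A')\le\Big(\frac12+\frac1{2\kappa}+13\eta\Big)\frac{\kappa^2}{\delta}\|E\|_F. \tag{6}$$

*Proof sketch.* The first-order displacement of the flag lies in a ball of radius $\|S^{-1}ES\|_F/(2\delta)$. On returning to the original coordinates, one factor $\kappa$ cancels from the center of this ball. We bound the nonlinear remainder one block row at a time, which avoids a factor depending on $L$. Details are in sec. D. □

**Remark 2 (Scope).** Every matrix with cuts $\boldsymbol n$ has such a representation for every positive $\delta<\min_\ell g_\ell$: take an ordered Jordan form and scale its superdiagonal to be small. In the setting of Prop. 1, eq. (6) holds with the same $\kappa$ and $\delta$.

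### 2.4 STABILITY THROUGH DECAY-TIME CROSSINGS

No stability bound for $d_{\mathcal{FL}}$ survives a crossing. The flags of $\operatorname{diag}(r+\varepsilon,r-\varepsilon)$ and $\operatorname{diag}(r-\varepsilon,r+\varepsilon)$ are at distance one for all $0<\varepsilon<r$. We therefore give each level a weight that vanishes when its gap closes.

**Definition 3 (Gap-weighted flag distance).** *Let $\Pi_A(r)$ be the orthogonal projector onto the sum of the generalized eigenspaces of $A$ with $|\lambda|>r$. Set*

$$H(A)=\int_0^\infty\Pi_A(r)\,dr,\qquad d_H(A,A')=\tfrac1{\sqrt2}\|H(A)-H(A')\|_F. \tag{7}$$

Taking all cuts of $A$, we have $H(A)=\rho_dI+\sum_\ell g_\ell\Pi_\ell$. Thus $H(A)$ determines both the moduli and the flag. Since $d_H$ is a Euclidean distance between these matrices, its Gaussian kernels are positive semidefinite. The matrix $H(A)$ itself is known: it equals $\lim_k(A^kA^{*k})^{1/(2k)}$ (Nayak, 2023; see also Haagerup & Schultz, 2009). We do not use that identity.

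**Proposition 4 (Stability without gaps).** *Let $A=S\Lambda S^{-1}$ be a diagonalization with condition number $\kappa$, and let $A'=A+E$ for any $E$.*

*(i) If $A'$ has a diagonalization with condition number $\kappa'$, then $d_H(A,A')\le\kappa\kappa'\|E\|_F$.*

*(ii) For every $A'$, we have $d_H(A,A')\le\sqrt{d/2}\,\kappa^2\|E\|_F$.*

*(iii) For any common cuts $\boldsymbol n$, we have $\sum_\ell g_\ell g'_\ell\,d_c(\mathcal V_\ell,\mathcal V'_\ell)^2\le d_H(A,A')^2$.*

For two normal matrices, (i) is contained in the inequality of Araki & Yamagami (1981) for the matrix absolute value. The proof of (ii) uses an argument of Sun (1996) for eigenvalues.

*Proof sketch.* We write $d_H^2$ as a double integral of squared norms of products of projectors, each of which is controlled under a change of basis. Details are in sec. E. □

Parts (i) and (iii) also bound the unweighted distance with no smallness assumption. For diagonalizable operators with common cuts and smallest gaps $\delta,\delta'$,

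$$d_{\boldsymbol n}(A,A')\le\frac{\kappa\kappa'}{\sqrt{\delta\delta'}}\,\|A-A'\|_F. \tag{8}$$

## 3 EXTREMAL EXAMPLES

All operators in this section are real and stable. We fix $L\ge1$ and $\delta>0$ with $L\delta<1$, which stability requires.

**Baseline.** The synthetic operator of Anonymous (2026) is normal, with leading distinct moduli $0.95$, $0.80$, $0.60$, $0.25$. For $L=3$, the sharper constant in eq. (1) is about $342$, valid for $\|E\|_F\le0.0375$. Prop. 1 gives about $6.9$ on that ball, and less than $9.5$ on the larger ball $\|E\|_2<0.075$.

### 3.1 NORMAL OPERATORS

**Example 3.1 (Equality at every perturbation size).** Let $A=\operatorname{diag}(L\delta,(L-1)\delta,\dots,0)$ and $0<\theta<\pi/4$. With $c=\cos\theta$ and $s=\sin\theta$, set

$$x=ce_1+se_2,\qquad y=-se_1+ce_2,\qquad E=\delta sc\,yx^\top.$$

Since $y^\top Ax=-\delta sc$, the leading $2\times2$ block of $A'$ is upper triangular in the basis $(x,y)$. Its diagonal entries are $L\delta-\delta s^2>(L-1)\delta+\delta s^2$. The signature is unchanged, level one moves to the span of $x$, and the other levels stay fixed. Hence $d_{\mathcal{FL}}=s$, while $\|E\|_F=\|E\|_2=\delta sc$. Equality holds in eqs. (4) and (5).

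Together with Prop. 1, this determines the worst case exactly. Over normal $A$ with $L$ gaps of size at least $\delta$, and over $\|E\|_F\le\varepsilon<\delta/2$,

$$\max d_{\boldsymbol n}(A,A+E)=\sin\Big(\frac12\arcsin\frac{2\varepsilon}{\delta}\Big)\qquad\text{for every }L. \tag{9}$$

The same construction moves any one chosen level by this amount. Summing even the best one-level bounds therefore loses a factor $\sqrt L$.

**Example 3.2 (The constants in Prop. 4).** As $\theta\to0$ in Example 3.1, we have $g'_1\to\delta$ and may take $\kappa'\to1$. Parts (i) and (iii) then give $d_H/\|E\|_F\to1$, so the constant in (i) is optimal. For (ii), let $A$ be half the $d\times d$ cyclic shift, and obtain $A'$ by deleting one nonzero entry. Then $H(A)=I/2$, $H(A')=0$, and $\|E\|_F=1/2$, so equality holds.

### 3.2 NON-NORMAL OPERATORS

**Example 3.3 (The radius is optimal for every $\kappa$).** Replace the leading block of $A$ in Example 3.1 by

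$$\begin{bmatrix}r&\kappa\delta/2\\ \delta/(2\kappa)&r\end{bmatrix},\qquad r=(L-\tfrac12)\delta.$$

The spectrum is unchanged. The new matrix is diagonalized by $\operatorname{diag}(\kappa,1,\dots,1)$ times an orthogonal matrix, with condition number $\kappa$. Deleting the $(2,1)$ entry is a perturbation with $\eta=1/2$. It makes $r$ a double eigenvalue and destroys the first cut.

**Example 3.4 (The factor $\kappa^2$ and the constant $1/2$).** Choose $b\in(L\delta,1)$, and put $a=b-\delta$ and $t=a/b$. On coordinates $j=-N,\dots,N$, let $C$ be the cyclic shift $e_j\mapsto e_{j+1}$ and let $\Delta=\operatorname{diag}(t^{|j|})$. Let $D$ be diagonal, with entries $1$ for $j\le0$ and $\kappa$ for $j>0$. Set

$$A=\operatorname{diag}\big(bD^{-1}CD,\ aDCD^{-1},\ b-2\delta,\dots,b-L\delta\big),$$

with no scalar entries when $L=1$. This matrix has $L$ gaps, all equal to $\delta$. It is diagonalized by $\operatorname{diag}(\kappa D^{-1},D,I)$ times a unitary matrix, with condition number $\kappa$.

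Put $X=D\Delta D$. Let $T$ be the identity with $\tau X$ added in block $(2,1)$, and let $A'=TAT^{-1}$. Level one becomes the graph of $\tau X$ and the other levels stay fixed, so $d_{\mathcal{FL}}=\tau\|X\|_F+O(\tau^3)$ as $\tau\downarrow0$. The only nonzero block of $E$ is

$$\tau D(b\Delta C-aC\Delta)D.$$

Its $(j+1,j)$ entry is zero for $0\le j<N$ and equals $\tau b(1-t^2)t^{|j|-1}$ for $j<0$. Its corner entry is $\tau\kappa\delta t^N$. Hence, as $N\to\infty$,

$$\frac{\|E\|_F^2}{\tau^2}\to b^2(1-t^2),\qquad\|X\|_F^2\to\frac{1+\kappa^4t^2}{1-t^2}.$$

Letting $\tau\to0$ and then $N\to\infty$, the ratio $d_{\mathcal{FL}}/\|E\|_F$ tends to a limit of at least $\kappa^2a/((a+b)\delta)$.

Let $c(\kappa,\delta,L)$ be the supremum of $\limsup_{E\to0}d_{\boldsymbol n}/\|E\|_F$ over stable operators of any dimension with $L$ gaps at least $\delta$ and eigenvector condition number at most $\kappa$. Example 3.4 with $b\to1$, together with Prop. 3, gives

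$$\frac{1-\delta}{2-\delta}\,\frac{\kappa^2}{\delta}\le c(\kappa,\delta,L)\le\frac{\kappa^2+\kappa}{2\delta}. \tag{10}$$

So the order $\kappa^2/\delta$ is optimal for all $\delta\le1/2$. The two sides of eq. (10) are asymptotically equal as $\kappa\to\infty$ and $\delta\to0$, uniformly in $L$.

## 4 CONCLUSION

The worst-case sensitivity of a persistence-ordered invariant flag has order $\kappa^2/\delta$, however many levels it has. For normal operators, the whole flag moves no further than one eigenvector of a $2\times2$ matrix can. Bounds free of $L$ also hold for defective operators. Weighting levels by their gaps extends stability through decay-time crossings and keeps a Euclidean embedding.

**Limitations and future work.** We have not determined the exact constant for intermediate $\kappa$, and the coefficient $13$ in eq. (6) is not optimized. For a defective operator, $\kappa$ may grow as $\delta$ approaches the true modulus gap. We have not tested $d_H$ on data.

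**AI use statement.** This paper, including its proofs, was written by an AI system. No result relies on numerical experiments.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\langle X,Y\rangle$ | The real inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$ |
| $P^\perp$ | The complementary projector $I-P$ |
| $P^{(k)}$ | Projector onto the first $k$ coordinates |
| $P_\ell$ | $P^{(n_\ell)}$, with $P_0=0$ and $P_{L+1}=I$ |
| $\gamma_k$ | $\rho_k-\rho_{k+1}$, with $\rho_{d+1}=0$; thus $\gamma_{n_\ell}=g_\ell$ |
| $F$ | The transformed perturbation $S^{-1}ES$ |

For orthogonal projectors $P,Q$ of equal rank $n$ with principal angles $\Theta$, we use the standard identities

$$\tfrac12\|P-Q\|_F^2=\|P^\perp Q\|_F^2=n-\operatorname{tr}(PQ)=\|\sin\Theta\|_F^2,$$

$$\|P^\perp QP\|_F=\tfrac12\|\sin2\Theta\|_F,\qquad\|PQ^\perp\|_2=\|\sin\Theta\|_2.$$

## B ONE LEVEL OF THE FLAG

The two lemmas here are standard; compare Stewart (1973), Demmel (1986), and Karow & Kressner (2014). We prove them in the forms we need.

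**Lemma 1 (Change of basis).** *Let $P$ be the orthogonal projector onto $\mathcal V$, and let $R$ be any idempotent with range $\mathcal W$. Let $\Pi,\Pi'$ be the orthogonal projectors onto $S\mathcal V,S\mathcal W$. Then*

$$\Pi^\perp\Pi'=\Pi^\perp S\,(P^\perp R)\,S^{-1}\Pi',\qquad\text{so}\quad\|\Pi^\perp\Pi'\|_F\le\kappa\|P^\perp R\|_F. \tag{11}$$

*The two subspaces may have different dimensions.*

*Proof.* We have $\Pi^\perp SP^\perp=\Pi^\perp S$ and $RS^{-1}\Pi'=S^{-1}\Pi'$. Multiply these identities. □

**Lemma 2 (The largest angle).** *Let $B=\operatorname{diag}(B_+,B_-)$ with $B_+$ of size $n$, and let $P=P^{(n)}$. Put $b=\sigma_{\min}(B_+)$ and $a=\|B_-\|_2$, and suppose $b-a\ge\delta>0$. Let $\|F\|_2\le\eta\delta$ with $\eta<1/2$, and put $\theta=\frac12\arcsin2\eta$.*

*Then $B+F$ has $n$ eigenvalues outside the circle $|z|=(a+b)/2$, and the rest strictly inside. The invariant subspace of the outer eigenvalues makes principal angles at most $\theta$ with the range of $P$. It is the range of an idempotent $R=P+K$, where $K=P^\perp KP$, $\|R\|_2\le\sqrt2$, and*

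$$KB-BK=(P^\perp-K)FR. \tag{12}$$

*Proof.* In both the spectral and the Frobenius norm,

$$\|XB-BX\|\ge b\|X\|-a\|X\|\ge\delta\|X\|\qquad\text{whenever }X=P^\perp XP. \tag{13}$$

On the circle, $\sigma_{\min}(zI-B)\ge\delta/2>\|F\|_2$. Hence $zI-B-tF$ is invertible there for $0\le t\le1$. The Riesz projector of $B+tF$ for the outer eigenvalues is therefore continuous in $t$ and has constant rank $n$. Let $\phi(t)$ be the largest principal angle between its range and the range of $P$. Then $\phi$ is continuous and $\phi(0)=0$.

Whenever $\phi(t)<\pi/2$, the subspace is a graph. That is, it is the range of $R=P+K$ with $K=P^\perp KP$ and $\|K\|_2=\tan\phi(t)$. Invariance means $(I-R)(B+tF)R=0$, which is eq. (12) with $tF$ in place of $F$. Both $R$ and $P^\perp-K$ have norm $\sec\phi(t)$. Equation (13) then gives $\delta\tan\phi(t)\le\eta\delta\sec^2\phi(t)$, that is,

$$\sin2\phi(t)\le2\eta<1.$$

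So $\phi$ never equals $\pi/4$. By continuity it stays below $\pi/4$, and hence $\phi(1)\le\theta$. □

## C STABILITY BOUNDS

*Proof of Prop. 2.* After a unitary change of basis, $A=UM$ with $M=\operatorname{diag}(\rho_1,\dots,\rho_d)$ and $U$ a diagonal unitary matrix. Then $\Pi_\ell=P_\ell$ and $M=\sum_k\gamma_kP^{(k)}$. For an orthogonal projector $Q$, write $\tilde Q=U^*QU$. Define

$$Y_\ell=\tilde Q_\ell^\perp P_\ell Q_\ell,\qquad Y=\sum_{\ell=1}^Lg_\ell Y_\ell.$$

*Step 1: a positive pairing.* Let $P\le\hat P$ be two of the projectors $P^{(k)}$, and let $Q$ be any orthogonal projector. We claim that

$$\langle\tilde Q^\perp PQ,\hat P\rangle=\langle\tilde Q^\perp\hat PQ,P\rangle=\|\hat P^\perp QP\|_F^2+\tfrac12\|\hat P(Q-\tilde Q)P\|_F^2. \tag{14}$$

Both pairings equal $\langle\tilde Q^\perp PQ,\tilde Q^\perp\hat PQ\rangle$. Since $P\hat P=P$, their value is

$$\operatorname{Re}\operatorname{tr}(QP\tilde Q^\perp\hat P)=\|QP\|_F^2-\langle\hat P\tilde QP,\hat PQP\rangle.$$

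The matrix $U$ commutes with $P$ and $\hat P$, so $\|\hat P\tilde QP\|_F=\|\hat PQP\|_F$. The last inner product therefore equals $\|\hat PQP\|_F^2-\frac12\|\hat P(Q-\tilde Q)P\|_F^2$. This proves eq. (14).

Any two of the $P^{(k)}$ are comparable, so $\langle Y_\ell,P^{(k)}\rangle\ge0$ for all $\ell$ and $k$. Using this, and eq. (14) with $P=\hat P=P_\ell$, we obtain

$$\langle Y_\ell,M\rangle\ge\sum_{m=1}^Lg_m\langle Y_\ell,P_m\rangle,\qquad\|Y_\ell\|_F^2=\langle Y_\ell,P_\ell\rangle\ge\tfrac14\|\sin2\Theta_\ell\|_F^2. \tag{15}$$

*Step 2: the interaction of two levels.* For $\ell<m$, we claim that

$$\langle Y_\ell,Y_m\rangle\le\langle Y_\ell,P_m\rangle+\langle Y_m,P_\ell\rangle. \tag{16}$$

Nestedness gives $Q_mQ_\ell=Q_\ell$ and $\tilde Q_\ell^\perp\tilde Q_m^\perp=\tilde Q_m^\perp$. Hence

$$\langle Y_\ell,Y_m\rangle=\operatorname{Re}\operatorname{tr}(P_\ell\tilde Q_m^\perp P_mQ_\ell)=\langle\tilde Q_m^\perp P_\ell,\ P_mQ_\ell P_\ell\rangle.$$

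Since $\tilde Q_m^\perp\tilde Q_\ell=0$, we may subtract $\tilde Q_\ell P_\ell$ from the second argument. Thus $\langle Y_\ell,Y_m\rangle=\langle N_1,N_2\rangle$, where

$$N_1=\tilde Q_m^\perp P_\ell,\qquad N_2=P_m(Q_\ell-\tilde Q_\ell)P_\ell-P_m^\perp\tilde Q_\ell P_\ell.$$

The two terms of $N_2$ are orthogonal, and $U$ commutes with $P_\ell$ and $P_m$. By eq. (14) with $Q=Q_\ell$,

$$\|N_2\|_F^2=\|P_m(Q_\ell-\tilde Q_\ell)P_\ell\|_F^2+\|P_m^\perp Q_\ell P_\ell\|_F^2\le2\langle Y_\ell,P_m\rangle.$$

The angle hypothesis gives $\|P_mQ_m^\perp\|_2^2\le1/2$. So every $v$ in the range of $Q_m^\perp$ satisfies $\|v\|^2\le2\|P_m^\perp v\|^2$. Using $P_m^\perp P_\ell=0$, and then eq. (14) with $Q=Q_m$,

$$\|N_1\|_F^2=\|Q_m^\perp P_\ell\|_F^2\le2\|P_m^\perp Q_m^\perp P_\ell\|_F^2=2\|P_m^\perp Q_mP_\ell\|_F^2\le2\langle Y_m,P_\ell\rangle.$$

Now $\langle N_1,N_2\rangle\le\frac12\|N_1\|_F^2+\frac12\|N_2\|_F^2$ proves eq. (16).

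*Step 3: testing the invariance equations.* Invariance of $\mathcal W_\ell$ gives

$$\tilde Q_\ell^\perp(M+U^*E)Q_\ell=U^*Q_\ell^\perp(A+E)Q_\ell=0.$$

Hence $\langle Y,M+U^*E\rangle=0$. As $Y=YQ_L$, it follows that $\langle Y,U^*EQ_L\rangle=-\langle Y,M\rangle$. Expanding $\|U^*EQ_L+Y\|_F^2\ge0$ gives

$$\|EQ_L\|_F^2\ge2\langle Y,M\rangle-\|Y\|_F^2.$$

*Conclusion.* By eq. (15), the right side is at least

$$\sum_\ell g_\ell^2\|Y_\ell\|_F^2+2\sum_{\ell<m}g_\ell g_m\big(\langle Y_\ell,P_m\rangle+\langle Y_m,P_\ell\rangle-\langle Y_\ell,Y_m\rangle\big).$$

The second sum is nonnegative by eq. (16). The first is at least $\frac14\sum_\ell g_\ell^2\|\sin2\Theta_\ell\|_F^2$ by eq. (15). □

*Proof of Prop. 1.* Order $\Lambda$ by decreasing modulus. We have $A'=S(\Lambda+F)S^{-1}$ with $\|F\|_2\le\eta\delta$. Lemma 2, applied at each cut, gives the eigenvalue counts. It also shows that the nested subspaces $\mathcal W_\ell=S^{-1}\mathcal V'_\ell$ make principal angles $\Theta_\ell$ of at most $\theta$ with the ranges of the $P_\ell$. Let $Q_\ell$ be their orthogonal projectors. By Lemma 1,

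$$d_c(\mathcal V_\ell,\mathcal V'_\ell)\le\kappa\|\sin\Theta_\ell\|_F\le\frac{\kappa}{2\cos\theta}\|\sin2\Theta_\ell\|_F.$$

Prop. 2, applied to $\Lambda$ and $F$, bounds the left side of eq. (4) by $\kappa\|FQ_L\|_F/\cos\theta$. Finally,

$$\|FQ_L\|_F\le\min\{\|F\|_F,\sqrt{n_L}\|F\|_2\}\le\kappa\min\{\|E\|_F,\sqrt{n_L}\|E\|_2\}.\qquad\square$$

## D DEFECTIVE OPERATORS

*Proof of Prop. 3.* Put $B=\operatorname{diag}(B_1,\dots,B_{L+1})$ and $J_i=P_i-P_{i-1}$. For a family $X_1,\dots,X_L$, write $\|X_\bullet\|=(\sum_\ell\|X_\ell\|_F^2)^{1/2}$. The hypothesis implies

$$\sigma_{\min}(B_j)-\|B_i\|_2\ge(i-j)\delta\qquad(i>j). \tag{17}$$

Lemma 2 therefore applies at each $n_\ell$, both with $F$ and with the zero perturbation. It shows that $n_\ell$ is a cut of $A$ and $A'$, and that $\mathcal V_\ell$ is the range of $SP_\ell$. It also gives $R_\ell=P_\ell+K_\ell$ such that $\mathcal V'_\ell$ is the range of $SR_\ell$.

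*Step 1: a first bound free of $L$.* For $i>\ell$, multiply eq. (12) on the left by $J_i$:

$$(J_iK_\ell)B-B(J_iK_\ell)=J_iFR_\ell-(J_iK_\ell)FR_\ell.$$

By eq. (17), the left side has Frobenius norm at least $(i-\ell)\delta\|J_iK_\ell\|_F$. Since $\|R_\ell\|_2\le\sqrt2$ and $\|FR_\ell\|_2\le\delta/\sqrt2$,

$$\|J_iK_\ell\|_F\le\frac{\sqrt2\,\|J_iF\|_F}{(i-\ell-2^{-1/2})\,\delta}.$$

We have $\sum_{k\ge1}(k-2^{-1/2})^{-2}\le(1-2^{-1/2})^{-2}+\pi^2/6<13.5$. Squaring and summing over $\ell<i$, and then over $i$, gives

$$\|K_\bullet\|\le\sqrt{27}\,\|F\|_F/\delta.$$

*Step 2: linearization.* Define a strictly block lower triangular matrix $X$ by

$$X_{ij}B_j-B_iX_{ij}=F_{ij}\qquad(i>j).$$

These equations have unique solutions by eq. (17). The matrix $X_\ell=P_\ell^\perp XP_\ell$ satisfies $X_\ell B-BX_\ell=P_\ell^\perp FP_\ell$. Subtracting this from eq. (12),

$$(K_\ell-X_\ell)B-B(K_\ell-X_\ell)=P_\ell^\perp FK_\ell-K_\ell FR_\ell.$$

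Equation (13) and Step 1 yield

$$\|K_\bullet-X_\bullet\|\le(1+\sqrt2)\,\eta\,\|K_\bullet\|\le13\eta\,\|F\|_F/\delta. \tag{18}$$

*Step 3: centering.* Take polar decompositions $B_j=M_jU_j$, with $M_j$ positive semidefinite and $U_j$ unitary. Let $U=\operatorname{diag}(U_1,\dots,U_{L+1})$. By eq. (17),

$$\langle X_{ij},F_{ij}U_j^*\rangle=\langle X_{ij},X_{ij}M_j\rangle-\langle X_{ij},B_iX_{ij}U_j^*\rangle\ge(i-j)\delta\|X_{ij}\|_F^2.$$

Set $G_\ell=P_\ell^\perp FU^*J_\ell/(2\delta)$. Block $(i,j)$ occurs in $X_\ell$ for the $i-j$ indices $j\le\ell<i$. It occurs in $G_\ell$ only for $\ell=j$. Therefore

$$\|X_\bullet-G_\bullet\|^2=\sum_{i>j}\Big((i-j)\|X_{ij}\|_F^2-\frac{\langle X_{ij},F_{ij}U_j^*\rangle}{\delta}+\frac{\|F_{ij}\|_F^2}{4\delta^2}\Big)\le\frac{\|F\|_F^2}{4\delta^2}. \tag{19}$$

*Conclusion.* By eq. (11), $\Pi_\ell^\perp\Pi'_\ell=\Pi_\ell^\perp SK_\ell S^{-1}\Pi'_\ell$. We split $K_\ell=(K_\ell-G_\ell)+G_\ell$ and use the triangle inequality for the norm on families.

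By eqs. (18) and (19), the first part contributes at most $(\frac12+13\eta)\kappa^2\|E\|_F/\delta$ to $d_{\boldsymbol n}$. For the second part, $\Pi_\ell^\perp SP_\ell^\perp=\Pi_\ell^\perp S$ and $SF=ES$ give

$$\Pi_\ell^\perp SG_\ell=\frac1{2\delta}\,\Pi_\ell^\perp ESU^*J_\ell.$$

The $J_\ell$ are mutually orthogonal projectors, so this part contributes at most $\|S^{-1}\|_2\|ES\|_F/(2\delta)\le\kappa\|E\|_F/(2\delta)$. Adding the two contributions proves eq. (6). □

## E DECAY-TIME CROSSINGS

*Proof of Prop. 4.* Let $z_1,\dots,z_d$ be a complex Schur basis of $A$, with eigenvalues ordered by decreasing modulus. Then

$$\Pi_A(r)=\sum_{\rho_i>r}z_iz_i^*,\qquad H(A)=\sum_i\rho_iz_iz_i^*.$$

Choose $z'_1,\dots,z'_d$ likewise for $A'$.

*Step 1: an integral formula.* The region $\{(s,t):\rho_i\le s<t<\rho'_j\}$ has area $\frac12(\rho'_j-\rho_i)_+^2$. Hence

$$\Gamma(A,A'):=\iint_{0\le s<t}\|\Pi_A(s)^\perp\Pi_{A'}(t)\|_F^2\,ds\,dt=\frac12\sum_{i,j}(\rho'_j-\rho_i)_+^2|z_i^*z'_j|^2.$$

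Since $z_i^*(H(A)-H(A'))z'_j=(\rho_i-\rho'_j)z_i^*z'_j$, we obtain

$$d_H(A,A')^2=\frac12\sum_{i,j}(\rho_i-\rho'_j)^2|z_i^*z'_j|^2=\Gamma(A,A')+\Gamma(A',A). \tag{20}$$

*Step 2: proof of (i).* Write $A'=S'\Lambda'S'^{-1}$, with both diagonal matrices ordered by decreasing modulus, and put $W=S^{-1}S'$. As in Lemma 1,

$$\Pi_A(s)^\perp\Pi_{A'}(t)=\Pi_A(s)^\perp S\,\big[\Pi_\Lambda(s)^\perp W\,\Pi_{\Lambda'}(t)\big]\,S'^{-1}\Pi_{A'}(t).$$

Taking squared norms and integrating gives

$$\Gamma(A,A')\le\tfrac12\|S\|_2^2\|S'^{-1}\|_2^2\sum_{i,j}(\rho'_j-\rho_i)_+^2|W_{ij}|^2.$$

Because $|\rho'_j-\rho_i|\le|\lambda'_j-\lambda_i|$, the sum is at most $\|W\Lambda'-\Lambda W\|_F^2=\|S^{-1}ES'\|_F^2$. Thus $\Gamma(A,A')\le\frac12\kappa^2\kappa'^2\|E\|_F^2$. The same bound holds for $\Gamma(A',A)$, and eq. (20) proves (i).

*Step 3: proof of (ii).* Applying Lemma 1 inside both integrals in eq. (20) gives

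$$d_H(A,A')\le\kappa\,d_H(\Lambda,\Lambda+F).$$

Let $\Lambda+F=ZTZ^*$ be an ordered Schur form. Let $D$ be the diagonal part of $T$, and put $N=Z^*\Lambda Z$. By eq. (20),

$$2\,d_H(\Lambda,\Lambda+F)^2\le\sum_{i,j}|\lambda_i-T_{jj}|^2|Z_{ij}|^2=\|\Lambda Z-ZD\|_F^2=\|N-D\|_F^2.$$

We finish as in Sun (1996). On and below the diagonal, $N-D$ agrees with $-Z^*FZ$. Since $N$ is normal, its $i$th row and $i$th column have equal squared norms. Multiplying by $i$ and summing gives $\sum_{i,j}(i-j)|N_{ij}|^2=0$, and so

$$\sum_{i<j}|N_{ij}|^2\le(d-1)\sum_{i>j}|N_{ij}|^2.$$

Hence $\|N-D\|_F^2\le d\|F\|_F^2\le d\kappa^2\|E\|_F^2$, which proves (ii).

*Step 4: proof of (iii).* Put $\Omega_k=\sum_{i\le k}z_iz_i^*$. Then $H(A)=\sum_k\gamma_k\Omega_k$ and $\sum_i\rho_i\rho'_i=\sum_{k,m}\gamma_k\gamma'_m\min(k,m)$. Expanding the square in eq. (7),

$$d_H(A,A')^2=\frac12\sum_i(\rho_i-\rho'_i)^2+\sum_{k,m}\gamma_k\gamma'_m\big(\min(k,m)-\operatorname{tr}(\Omega_k\Omega'_m)\big).$$

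Every term is nonnegative, and the term with $k=m=n_\ell$ equals $g_\ell g'_\ell\,d_c(\mathcal V_\ell,\mathcal V'_\ell)^2$. □
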